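# Understanding Logistic Regression with Synthetic Gradients: Fisher's Discriminant, Limit Cycles and Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

A Synthetic Gradient (SG) module replaces a backpropagated error by a learnt prediction of it. Czarnecki et al. (2017) observed that logistic regression trained through a linear module misses the logistic optimum. We ask where it goes instead. We show that, for any binary classifier with an affine last layer, a linear module at the output turns the critical points of the log loss into recalibrated critical points of the square loss. Logistic regression on non-separable data therefore has exactly one critical point, which is Fisher's linear discriminant. Training need not find it, even in continuous time and with an optimally fitted module. Given the class means and the within-class covariance, convergence is guaranteed if and only if the difference of the means is an eigenvector of the covariance. On an explicit dataset of ten points, training started from zero cycles forever. With $d\ge3$ features, the return maps of training are dense among all orientation-preserving embeddings of a $(d-1)$-dimensional ball, so strange attractors occur. In all these examples, slowing the module down makes the critical point stable.

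## 1 Introduction

Synthetic gradients (Jaderberg et al., 2017) let part of a network update before the true error signal arrives. A small model predicts that signal from the activations and the label, and is trained alongside the network. The simplest such model is linear.

Czarnecki et al. (2017) gave the first convergence results for this scheme. They cover linear and deep linear models with the square loss, where a linear module can represent the true gradient. Their general guarantee assumes that the module's error is small relative to the true gradient. For the log loss they found experimentally that logistic regression ends at a different solution from backpropagation. They traced this to the module's inability to represent a sigmoid, but did not identify the solution.

Later work studies how to train gradient predictors (Lansdell et al., 2020; Pemberton & Costa, 2024) and their error as estimators (Zhang et al., 2026). We know of no description of what a linear module does to the log loss. We give one, organised around three questions.

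**Which classifier does a linear SG learn?** Section 3 shows that it is the least-squares classifier. The log loss sets only the scale and offset of the output.

**Does training converge to it?** Section 4 shows that it does for whitened inputs, and gives the exact condition on the class means and covariance. When the condition fails, training can have any number of limit cycles. For generic means and covariances in dimension three or more, it can have arbitrary dynamics. This is our main result.

**Does a better trained module help?** Not for stability. The failures occur when the module tracks its optimum closely. Section 5 shows that on the same datasets a sufficiently slow module makes the critical point stable.

Section 6 relates our constructions to earlier work in optimisation, dynamical systems and control.

## 2 Classification using Synthetic Gradients

A dataset is a finitely supported distribution of pairs $(x,y)\in\mathbb R^d\times\{-1,1\}$ in which both labels occur. The network outputs $p=w\cdot h_\vartheta(x)+b$ and is differentiable in its parameters $\theta=(\vartheta,w,b)$. The loss is $L=\mathbb E\log(1+e^{-yp})$. With $\sigma$ the logistic sigmoid, the true gradient at the output is
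$$g=-y\,\sigma(-yp)=\sigma(p)-\tfrac{1+y}{2}.$$
We attach a linear module $\mathrm{SG}=\alpha p+\beta y+\gamma$ between the output and the loss. Writing $\omega=(\alpha,\beta,\gamma)$, training is the flow
$$\dot\theta=-\mathbb E[\mathrm{SG}\,\nabla_\theta p],\qquad \dot\omega=-\nu\,\mathbb E[(\mathrm{SG}-g)\,(p,y,1)],\tag{1}$$
where $\nu>0$ is the ratio of the two learning rates.

The module is stationary exactly when $\mathrm{SG}=\hat g$, the orthogonal projection of $g$ onto $\mathrm{span}(p,y,1)$ in $L^2$ of the data. We call $\dot\theta=-\mathbb E[\hat g\,\nabla_\theta p]$ the *fitted flow*. It is the limit $\nu\to\infty$, in which the module is optimal at every instant. The fitted flow and (1) have the same stationary values of $\theta$, which we call *critical points*. A critical point is *unstable* if its linearisation has an eigenvalue with positive real part.

### Assumptions and notation

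Except in Theorem 1, the model is logistic regression, $p=w\cdot x+b$, and the inputs are centred. Put
$$\mu=\tfrac12\big(\mathbb E[x\mid y=1]-\mathbb E[x\mid y=-1]\big),\qquad C=\mathbb E\,\mathrm{Cov}(x\mid y).$$
We assume $\mu\neq0$ and $C\succ0$. Fisher's direction is $u=C^{-1}\mu$. We also use
$$V=\mathrm{span}(\mu,C\mu,C^2\mu,\dots),\qquad k=\dim V .$$
The space $V$ is $C$-invariant and contains $u$. Generically $k=d$, while $k=1$ says that $\mu$ is an eigenvector of $C$. Since $\mathrm{Cov}(x)$ equals $C$ plus a positive multiple of $\mu\mu^\top$, whitened inputs have $k=1$.

A dataset is *non-separable* if every $(w,b)\ne0$ has $yp<0$ at some data point. It is *symmetric* if it is invariant under $(x,y)\mapsto(-x,-y)$. A symmetric dataset is determined by the law of $z=yx$, which has mean $\mu$ and covariance $C$.

### The fitted module in operation

Projecting onto $\mathrm{span}(p,y,1)$ fits one intercept per class and a common slope. For $w\ne0$,
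$$\hat g=\mathbb E[g\mid y]+a\,(p-\mathbb E[p\mid y]),\qquad a=\frac{\mathbb E\,\mathrm{Cov}(\sigma(p),p\mid y)}{w^\top Cw}.$$
The fitted flow is therefore
$$\dot w=-\mathbb E\big[\mathbb E[g\mid y]\;\mathbb E[x\mid y]\big]-a\,Cw,\qquad \dot b=-\mathbb Eg.\tag{2}$$
The first term of $\dot w$ is a multiple of $\mu$, because the inputs are centred.

Let $x,x'$ be independent draws from the same random class, with outputs $p,p'$. The numerator of $a$ is $w^\top Hw$, where
$$H=\tfrac12\,\mathbb E\Big[(x-x')(x-x')^\top\int_0^1\sigma'(tp+(1-t)p')\,dt\Big].$$
This matrix is positive definite and smooth in $(w,b)$. So $a$ has a positive lower bound on bounded sets, and (2) is locally Lipschitz, including at $w=0$.

For symmetric data write
$$m=w\cdot z,\qquad \psi(m)=m\,\sigma(-m),\qquad q=\mathbb E\sigma(-m),\qquad R=\mathbb E\psi(m).$$
Then
$$\dot b=-\tfrac12\,\mathbb E[\sigma(m+b)-\sigma(m-b)],\tag{3}$$
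so $b$ decays exponentially along bounded trajectories. On $b=0$,
$$\dot w=q\mu-aCw,\qquad a=\frac{q\;w\cdot\mu-R}{w^\top Cw}.\tag{4}$$
In particular $V\times\{0\}$ is invariant.

## 3 Critical points

We first ask where training can stop. The answer does not depend on the architecture below the last layer.

**Theorem 1.** *Suppose that $p$ is not constant on the data, and let $f=sp+t$ be the least-squares fit of $y$ by an affine function of $p$. Then $\theta=(\vartheta,w,b)$ is a critical point if and only if*

1. *$p$ is calibrated, meaning $\mathbb Eg=\mathbb E[gp]=0$, and*
2. *$(\vartheta,sw,sb+t)$ is a stationary point of the square loss $\mathbb E(p-y)^2$ of the same network.*

*Proof.* Both $1$ and $p$ are linear combinations of components of $\nabla_\theta p$. At a critical point $\hat g$ is therefore orthogonal to both, and hence so is $g$. Thus condition 1 is necessary.

Assume condition 1. Then $\frac12\mathrm{Cov}(y,p)=\mathrm{Cov}(\sigma(p),p)>0$, so $s>0$. The function $\hat g$ lies in $\mathrm{span}(p,y,1)$ and is orthogonal to $p$ and $1$, so $\hat g=c\,(y-f)$ for some $c$. Moreover $c\ne0$, because $\mathbb E[\hat gy]=\mathbb E[gy]<0$. Hence $\theta$ is critical exactly when $\mathbb E[(y-f)\nabla_\theta p]=0$.

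At $(\vartheta,sw,sb+t)$ the network outputs $f$, with parameter gradient $(s\nabla_\vartheta p,\,h_\vartheta,\,1)$. As $s\neq0$, the last equation is condition 2. ∎

Condition 1 says that no affine rescaling of the output, as in Platt (1999), lowers the log loss. This is the only place where the log loss enters.

**Corollary 1.** *The critical points of logistic regression with a linear SG are the minimisers of $L$ on the plane $\{(su,b):s,b\in\mathbb R\}$. There is at most one, and it has $w\ne0$. For non-separable data there is exactly one.*

*Proof.* If $w=0$ then $\hat g=g$. If also $\mathbb Eg=0$, then $\mathbb E[g\,u\cdot x]=-\frac12\mathrm{Cov}(y,u\cdot x)\ne0$. So a point with $w=0$ is neither critical nor a minimiser on the plane.

For $w\neq0$ apply Theorem 1. The least-squares slope $\mathrm{Cov}(x)^{-1}\mathrm{Cov}(x,y)$ is a positive multiple of $u$ (Fisher, 1936), so condition 2 says that $w$ is parallel to $u$. Condition 1 then says that $L$ is stationary on the plane. Finally, $L$ is strictly convex, and it is coercive for non-separable data. ∎

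For Gaussian inputs, the population least-squares and logistic slopes are parallel (Brillinger, 1982; Li & Duan, 1989). Erdogdu et al. (2016) use this to approximate logistic regression by rescaled least squares. Corollary 1 says that a linear SG makes the same kind of approximation on every dataset. Supplementary Section C compares this prediction with an experiment of Czarnecki et al.

## 4 Learning dynamics

The loss is convex, the critical point is unique, and the fitted flow has neither lag nor step-size error. These properties do not imply convergence.

### Artificial data

**Proposition 1.** *Give the label $+1$ to the points*
$$(-1,4),\quad(2,-3),\quad(20,41),\quad(0,1),\quad(0,-1),$$
*and the label $-1$ to their negatives, with equal weights. The fitted flow started from $w=0$, $b=0$ converges to a non-constant periodic orbit.*

*Proof.* The trajectory is bounded and stays in the plane $b=0$, where the only critical point is repelling. The Poincaré–Bendixson theorem applies. The calculation is in Supplementary Section A. ∎

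### Convergence

Whitening the inputs rules this out.

**Proposition 2.** *For non-separable data, every trajectory of the fitted flow is bounded, and the component of $w$ orthogonal to $V$ decays exponentially. If $k=1$, every trajectory converges to the critical point.*

*Proof.* We have
$$\tfrac12\tfrac{d}{dt}|\theta|^2=-\mathbb E[\hat gp]=-\mathbb E[gp]=\mathbb E\psi(yp).$$
The function $\psi$ is bounded above, and $\psi(m)\le m/2$ for $m\le0$. By non-separability and compactness of the unit sphere, there is $c>0$ such that some data point always has $yp\le-c|\theta|$. So the derivative is negative for large $|\theta|$, and trajectories are bounded.

By (2), $\dot w_\perp=-aCw_\perp$. Since $a$ is bounded below along the trajectory, $w_\perp$ decays exponentially.

Let $k=1$. On the invariant plane $V\times\mathbb R$, both $1$ and $\mu\cdot x$ lie in $\mathrm{span}(p,1)$ when $w\ne0$. So $\hat g$ and $g$ have the same inner products with them, and the flow on this plane is the gradient flow of the restriction of $L$.

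The limit set of any trajectory is a compact invariant subset of this plane. Where $L$ attains its maximum on that set, $dL/dt=0$, so the restricted gradient vanishes. That point is the unique minimiser on the plane, and the limit set contains nothing else. ∎

### Cycles and chaos

For $k\ge2$, training can imitate a whole class of differential equations. We start from an easy problem: a symmetric dataset $D_0$ that Fisher's discriminant classifies perfectly, so that $u\cdot z>0$ on its support. Such a dataset exists for every $\mu$ and $C$ (Supplementary Section B).

**Theorem 2.** *Let $D_0$ be as above, with $k\ge2$, and let $G:\mathbb R^{k-1}\to\mathbb R$ be any smooth function. There is a sequence of symmetric non-separable datasets with the following properties.*

1. *They have the same $\mu$ and $C$ as $D_0$, and all their moments converge to those of $D_0$.*
2. *After affine changes of coordinates and constant positive rescalings of time, their fitted vector fields on $V\times\{0\}$ converge, locally uniformly with all derivatives, to the vector field of*
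$$X^{(k)}+X=G\big(X',X'',\dots,X^{(k-1)}\big).\tag{5}$$

*Proof.* Far along Fisher's direction, the points of $D_0$ have exponentially small gradients. Added points of exponentially small mass can then shape the function $R$ in (4) while barely affecting the moments. The construction is in Supplementary Section B. ∎

For $k=2$, equation (5) includes Rayleigh's oscillator. For every $k$ it has exactly one equilibrium, in agreement with Corollary 1. Our main result is that this restriction leaves room for arbitrary recurrent behaviour.

**Theorem 3.** *Fix any $\mu\ne0$ and $C\succ0$. In each case below there is a symmetric non-separable dataset with this $\mu$ and $C$ whose fitted flow has an unstable critical point and the stated property.*

*(a) If $k=2$ and $K\ge1$, the flow has at least $K$ hyperbolic attracting limit cycles.*

*(b) If $k\ge3$, let $B\subset\mathbb R^{k-1}$ be the closed unit ball, let $F:B\to\mathbb R^{k-1}$ be any smooth orientation-preserving embedding, and let $r\ge1$ and $\delta>0$. The flow on $V\times\{0\}$ has a local cross-section whose first-return map, in affine coordinates, is within $\delta$ of $F$ in $C^r(B)$.*

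*The weights of the data points can be taken rational.*

*Proof.* By Theorem 2 it suffices to choose $G$. Part (a) follows by averaging. For part (b) we prescribe a periodic solution of (5), and use the values of $G$ near it as a control that steers the neighbouring solutions. Details are in Supplementary Section B. ∎

**Corollary 2.** *The fitted flow converges on all non-separable datasets with given $\mu$ and $C$ if and only if $\mu$ is an eigenvector of $C$. Otherwise there is such a dataset on which almost every trajectory fails to converge. If $k\ge3$, it can be chosen to have a hyperbolic strange attractor. On these datasets, both failures persist in (1) for all sufficiently large $\nu$.*

*Proof.* Combine Proposition 2 and Theorem 3 with the persistence of hyperbolic attractors. Details are in Supplementary Section B. ∎

No dimension is lost in Theorem 3. For symmetric non-separable data every limit set lies in the $k$-dimensional space $V\times\{0\}$, and a cross-section of that space has dimension $k-1$. In particular $k=3$ is the smallest value that allows a strange attractor for such data. Also, $k=d$ for covariances arbitrarily close to the identity, so approximate whitening gives no guarantee that is uniform over datasets.

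## 5 Slow modules

One might blame an oscillation on a module that lags behind the network. In our examples, lag is what restores stability.

**Proposition 3.** *For every symmetric non-separable dataset, the critical point is a locally exponentially stable equilibrium of (1) for all sufficiently small $\nu>0$.*

*Proof.* When the module is slow, $w$ relaxes to Fisher's line before the module changes. The remaining dynamics of $(\alpha,\beta)$ have a Jacobian with positive determinant and negative trace. The calculation is in Supplementary Section B. ∎

So on every dataset of Proposition 1 and Theorem 3, raising the module's learning rate turns a stable solution into an unstable one. This happens in continuous time, so it is not caused by overshooting.

## 6 SG and other sources of complex dynamics

Meng et al. (2024) showed that ordinary gradient descent on logistic regression can cycle when the step size is large. They also obtain examples by adding a small mass of large-norm points to a base dataset. Their cycles disappear as the step size tends to zero, whereas ours belong to the flow.

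Realising arbitrary dynamics inside a restricted class of systems goes back at least to Smale (1976), who did it for competing species. Andrade et al. (2021) did it for learning in matrix games. We take the notion of universality in Theorem 3(b), density among embeddings of a ball, from Turaev (2015).

Our control argument uses the saturation method of Jurdjevic & Kupka (1981). Related results on controlling diffeomorphisms are due to Agrachev & Caponigro (2009), Duan & Cai (2023), and Beauchard & Pozzoli (2026). Here the control is scalar and cannot depend on one of the coordinates, so we prove the statement we need. Our approximation lemma adapts the argument of Leshno et al. (1993) to positive weights.

## 7 Conclusions

A linear SG at the output replaces the log loss by the square loss at every critical point with non-constant output. For logistic regression this gives Fisher's discriminant. On non-separable data with whitened inputs, a fitted module always reaches it. Without whitening, the same convex problem supports limit cycles and, from three features on, arbitrary dynamics. A module that can represent the sigmoid, as Czarnecki et al. recommend, has the true gradient as its best fit and avoids both effects.

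Our results concern binary labels, one module at the output, and continuous time. The datasets of Theorem 3 contain points of very small weight, and their attractors are small and slow. We do not show that these attractors are reached from a standard initialisation, or that they are common. Proposition 1 shows that cycling does occur at ordinary scales and from the zero initialisation.

# Supplementary Materials

Throughout, put
$$\kappa=u\cdot\mu>0,\qquad N=C-\mu\mu^\top/\kappa .$$
By the Cauchy–Schwarz inequality, $N$ is positive semidefinite with kernel $\mathbb Ru$. Convergence of functions, maps and vector fields means locally uniform convergence of all derivatives. We will use the identities
$$\psi'(m)=\sigma(-m)\big(1-m\sigma(m)\big),\qquad m\psi'(m)=\psi(m)-m^2\sigma'(m).\tag{6}$$

## A Additional examples

### The ten-point dataset

*Proof of Proposition 1.* If all margins are non-negative, then $w\cdot z\ge|b|$ at the five listed points. The last two force $w_2=b=0$, and the first two then force $w_1=0$. So the data are non-separable, and trajectories are bounded by Proposition 2.

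Direct calculation gives
$$\mu=4.2\begin{pmatrix}1\\2\end{pmatrix},\qquad C=63.36\begin{pmatrix}1&2\\2&4\end{pmatrix}+N,\qquad N=\begin{pmatrix}0&0\\0&17.6\end{pmatrix}.$$
Thus $u$ is parallel to $(1,0)$. The critical point is $w=(s,0)$, $b=0$, where $R=0$, that is,
$$-\sigma(s)+2\sigma(-2s)+20\sigma(-20s)=0 .$$
The left side is decreasing, positive at $0.4$ and negative at $0.45$. Hence $0.4<s<0.45$.

Write (4) as
$$\dot w=q\Big[\mu-\frac{w\cdot\mu}{w^\top Cw}\,Cw\Big]+R\,\frac{Cw}{w^\top Cw}.$$
At the critical point $w=(q/a)u$, and both the bracket and $R$ vanish. The derivative of the bracket there is $-(a/q)N$. So the Jacobian is
$$J=-aN+\frac{\mu\,\nabla R^\top}{w\cdot\mu}=-aN+\frac1s\begin{pmatrix}1\\2\end{pmatrix}\mathbb E[\psi'(m)z]^\top .$$
By (6) and $R=0$,
$$\det J=17.6\,a\,s^{-2}\,\mathbb E[m^2\sigma'(m)]>0.$$
Using $63.36\,as=4.2\,q$, the trace satisfies
$$5s\operatorname{tr}J=-\tfrac{35}{6}q+7\psi'(-s)-4\psi'(2s)+102\,\psi'(20s).$$
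For $0.4<s<0.45$ we have
$$q<0.4,\qquad\psi'(-s)>0.59,\qquad\psi'(2s)<0.15,\qquad\psi'(20s)>-0.003 .$$
Therefore $5s\operatorname{tr}J>-2.34+4.13-0.60-0.31>0$, and both eigenvalues of $J$ have positive real part.

The limit set of any other trajectory in the plane $b=0$ is thus compact and contains no critical point. By the Poincaré–Bendixson theorem it is a periodic orbit. ∎

## B Proofs

### Realising equation (5)

We first check that a base dataset $D_0$ exists for every $\mu$ and $C$. Take $z=\mu+C^{1/2}Oe$. Here $O$ is orthogonal with first column $C^{1/2}u/\sqrt\kappa$, and $e$ has independent two-valued coordinates of mean $0$ and variance $1$. Let the first coordinate take the values $-\sqrt\kappa/2$ and $2/\sqrt\kappa$. Then $u\cdot z\ge\kappa/2$.

**Lemma 1.** *On a Euclidean space $U$, the finite sums $\sum_j\pi_j\psi(c_j+\zeta_j\cdot\xi)$ with $\pi_j>0$, $c_j\in\mathbb R$ and $\zeta_j\in U$ are dense in $C^\infty(U)$.*

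*Proof.* Every derivative $\psi^{(i)}$, $i\ge0$, takes both signs. This is clear for $i=0,1$. Next, $\psi'$ has limits $1$ and $0$ at $-\infty$ and $+\infty$ and takes a negative value, so it is not monotone. Each higher derivative is non-zero and vanishes at $\pm\infty$, so it is not monotone either.

The closure $\mathcal K$ of the sums is a convex cone. Suppose it contains all polynomials of degree less than $i$, which holds trivially for $i=0$. For $t>0$ it then contains
$$t^{-i}\Big[\psi(c+t\,\zeta\cdot\xi)-\sum_{l<i}\psi^{(l)}(c)\frac{(t\,\zeta\cdot\xi)^l}{l!}\Big],$$
which tends to $\psi^{(i)}(c)(\zeta\cdot\xi)^i/i!$ as $t\to0$. Varying $c$ gives $\pm(\zeta\cdot\xi)^i\in\mathcal K$. These powers span the homogeneous polynomials of degree $i$. By induction $\mathcal K$ contains all polynomials, and polynomials are dense. ∎

**Proof of Theorem 2.**

*Step 1: the target equation.* We write (5) in the form
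$$\dot\xi=-N\xi+\Phi(\xi)\,\mu/\kappa,\qquad \xi\in V.\tag{7}$$
The space $V$ is $N$-invariant. The vectors $(-N)^j\mu/\kappa$, $0\le j<k$, form a basis of it, since they are triangularly related to the vectors $C^j\mu$. Let $\lambda$ be the linear functional equal to $1$ on the last basis vector and $0$ on the others.

Put $X_j=\lambda((-N)^j\xi)$ for $0\le j<k$. These are coordinates on $V$, because their matrix in this basis is anti-triangular with unit anti-diagonal. In them, (7) reads
$$\dot X_j=X_{j+1}\quad(j<k-1),\qquad \dot X_{k-1}=\lambda((-N)^k\xi)+\Phi(\xi).$$
So (7) is (5) when
$$\Phi(\xi)=G(X_1,\dots,X_{k-1})-X_0-\lambda((-N)^k\xi).$$
Since $Nu=0$, the derivative of $\Phi$ along $u$ is the constant $-\lambda(u)$.

We claim that $\lambda(u)>0$. Let $n_1,\dots,n_{k-1}>0$ be the non-zero eigenvalues of $N$ on $V$. On $V$,
$$\prod_i(n_i-N)=\Big(\prod_in_i\Big)\frac{uu^\top}{|u|^2}.$$
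The left side is monic of degree $k-1$ in $-N$. Applying both sides to $\mu/\kappa$, and then applying $\lambda$, gives $1=(\prod_in_i)\lambda(u)/|u|^2$. This proves the claim.

*Step 2: the datasets.* Let $\mathbb E_0$ denote expectation under $D_0$, and put
$$m_0=\min_{D_0}u\cdot z>0,\qquad \bar z=\mathbb E_0[z\mid u\cdot z=m_0],\qquad c_0=\lambda(u)/m_0>0 .$$
The function $\Phi(\xi)+c_0\bar z\cdot\xi$ is constant along $u$. By Lemma 1 and a diagonal argument, it suffices to realise (7) when
$$\Phi(\xi)=-c_0\,\bar z\cdot\xi+\sum_{j\ge1}\pi_j\psi(c_j+\zeta_j\cdot\xi),$$
where the sum is finite, $\pi_j>0$ and $\zeta_j\in V\cap u^\perp$.

Let $S$ be large, and put $\bar u=u/|u|^2$ and $\eta=\mathbb E_0\psi(Su\cdot z)/c_0$. Then $\eta$ is of order $Se^{-m_0S}$. The law of $z$ has four parts:

- an *anchor* at $-c_0\bar u/S$, with mass $\eta/\sigma(c_0)$;
- *probes* at $c_j\bar u/S+S\zeta_j$, with masses $\eta\pi_j/S$;
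- the $2d$ signed coordinate vectors, with mass $\eta^2$ each, which make the dataset non-separable;
- the *bulk*, an affine image of $D_0$ that carries the remaining mass.

The first three parts contribute $O(S\eta)$ to the moments of order at most two. To obtain total mean $\mu$ and covariance $C$, the bulk therefore needs a mean $\mu'$ and covariance $C'$ within $O(S\eta)$ of $\mu$ and $C$. We achieve this with the map
$$z\mapsto\mu'+C'^{1/2}C^{-1/2}(z-\mu),$$
which moves each point of $D_0$ by $O(S\eta)$. The added points have norm $O(S)$ and exponentially small mass, so all moments converge to those of $D_0$.

*Step 3: the limit.* Put $w=Su+\xi/S$, with $\xi$ in a compact subset of $V$. All estimates below also hold for derivatives in $\xi$. The margins $w\cdot z$ are

- $Su\cdot z+\xi\cdot z/S+O(S^2\eta)$ at the image of a point $z$ of $D_0$;
- $-c_0+O(S^{-2})$ at the anchor;
- $c_j+\zeta_j\cdot\xi+O(S^{-2})$ at the probes.

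As $m\to\infty$, we have $\psi^{(i)}(m)/\psi(m)\to(-1)^i$, while $\sigma(-m)$ and its derivatives are $O(\psi(m)/m)$. Also, the weights $\psi(Su\cdot z)$ concentrate on the points of $D_0$ with $u\cdot z=m_0$. Taylor expansion gives the following contributions.

| Part | to $q/\eta$ | to $R/\eta$ |
|---|---|---|
| bulk | $O(S^{-1})$ | $c_0-S^{-1}c_0\,\bar z\cdot\xi+o(S^{-1})$ |
| anchor | $1+O(S^{-2})$ | $-c_0+O(S^{-2})$ |
| probes | $O(S^{-1})$ | $S^{-1}\sum_j\pi_j\psi(c_j+\zeta_j\cdot\xi)+O(S^{-3})$ |
| coordinate vectors | $O(\eta)$ | $O(S\eta)$ |

Hence $q/\eta\to1$ and $\Phi_S:=SR/q\to\Phi$.

Now put $\varepsilon=S^{-2}$, so that $w=S(u+\varepsilon\xi)$. Equation (4) becomes
$$\begin{aligned}\dot w&=q\Big[\mu-\frac{\kappa+\varepsilon\,\mu\cdot\xi-\varepsilon\Phi_S}{\kappa+2\varepsilon\,\mu\cdot\xi+\varepsilon^2\xi^\top C\xi}\,(\mu+\varepsilon C\xi)\Big]\\&=q\varepsilon\big[-N\xi+\Phi_S\,\mu/\kappa+O(\varepsilon)\big].\end{aligned}$$
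Since $\dot\xi=S\dot w$, the vector field $(S/\eta)\dot\xi$ converges to that of (7). ∎

### The dynamics of equation (5)

Let $n\ge2$. For a smooth $\chi:\mathbb R^{n-1}\to\mathbb R$ whose derivatives of positive order are bounded, define
$$Z_\chi(v)=\big(v_2,\dots,v_n,\ \chi(v_2,\dots,v_n)-v_1\big),\qquad v\in\mathbb R^n.$$
We write $e^{tZ}$ for the flow of a vector field $Z$, and identify matrices with linear fields. In terms of the matrix units $E_{ij}$,
$$A:=Z_0=\sum_{i<n}E_{i,i+1}-E_{n1}.$$

**Lemma 2.** *Every smooth orientation-preserving embedding of the closed unit ball into $\mathbb R^n$ is a limit, on the ball, of compositions $e^{t_1Z_{\chi_1}}\circ\dots\circ e^{t_lZ_{\chi_l}}$ with $t_i\ge0$ and $\sum_it_i\to0$.*

*Proof.* Let $\mathcal S$ be the set of maps of $\mathbb R^n$ that are limits of such compositions with total time tending to zero. It is a closed semigroup. Let $\mathcal V$ be the space of smooth vector fields whose derivatives of positive order are bounded, and put
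$$\mathcal W=\{Z\in\mathcal V:\ e^{tZ}\in\mathcal S\text{ for all }t\ge0\}.$$
We use four facts.

- **(W1)** $\mathcal W$ is a convex cone, closed in $\mathcal V$. This follows from the Lie product formula and continuous dependence of flows on vector fields.
- **(W2)** If $T$ is linear, $T^{\pm1}\in\mathcal S$ and $Z\in\mathcal W$, then $T^{-1}Z\circ T\in\mathcal W$.
- **(W3)** If $Z\in\mathcal W$ has a periodic flow, then $-Z\in\mathcal W$.
- **(W4)** If $T_s$ is linear, $T_s^{\pm1}\in\mathcal S$, $t_s\downarrow0$ and $t_sT_s^{-1}Z_{\chi_s}\circ T_s\to Z\in\mathcal V$, then $Z\in\mathcal W$. Indeed, $e^{tZ}=\lim T_s^{-1}e^{tt_sZ_{\chi_s}}T_s$.

Since $s^{-1}Z_{s\chi}\to\chi e_n$ as $s\to\infty$, (W4) gives
$$\chi(v_2,\dots,v_n)\,e_n\in\mathcal W\quad\text{for every }\chi.\tag{8}$$

*Linear maps.* For $2\le m\le n$, let $P(m)$ be the statement that $\pm E_{ij}\in\mathcal W$ whenever $i\ge m$ and $2\le j\le i$. By (8), $P(n)$ holds.

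Assume $P(m)$, and let $D_s$ multiply the coordinates $m,\dots,n$ by $s>0$. Then $D_s^{\pm1}\in\mathcal S$. In $D_s^{-1}AD_s$, the entry $(m-1,m)$ of $A$ is multiplied by $s$, the entry $(n,1)$ is divided by $s$, and the others are unchanged. Applying (W4) with $s\to\infty$ and with $s\to0$ gives
$$E_{m-1,m}\in\mathcal W,\qquad -E_{n1}\in\mathcal W.\tag{9}$$
If $m\ge3$ and $2\le j\le m-1$, then by (W2) the cone $\mathcal W$ contains, for all real $s$,
$$(I-sE_{mj})E_{m-1,m}(I+sE_{mj})=E_{m-1,m}+sE_{m-1,j}-\delta_{j,m-1}\,(sE_{mm}+s^2E_{mj}).$$
Cancel the last term using $P(m)$, divide by $|s|$, and let $s\to\pm\infty$. This gives $\pm E_{m-1,j}\in\mathcal W$, so $P(m-1)$ holds. By induction $P(2)$ holds, and so does (9) for every $m\ge2$.

Suppose that $E_{i,i+1}$ and $-E_{i+1,i}$ lie in $\mathcal W$. Their sum generates a rotation, so its negative lies in $\mathcal W$ by (W3). Adding back either summand shows that $\pm E_{i,i+1}$ and $\pm E_{i+1,i}$ all lie in $\mathcal W$.

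This applies for $2\le i<n$. So $\mathcal S$ contains $SL_{n-1}$ acting on the coordinates $2,\dots,n$. Choose $T$ in this group with $Te_2=e_n$, taking $T=I$ if $n=2$. Then $T^{-1}(-E_{n1})T=-E_{21}$, so the same argument applies for $i=1$. Hence $SL_n\subset\mathcal S$. Since $\pm E_{nn}\in\mathcal W$, every matrix of positive determinant lies in $\mathcal S$.

*Non-linear maps.* For $\varphi\in C_c^\infty(\mathbb R)$, (8) gives $\varphi(v_n)e_n\in\mathcal W$. If $\ell\cdot e=1$, there is a matrix $T$ of positive determinant with last row $\ell$ and $Te=e_n$. By (W2), $\varphi(\ell\cdot v)\,e\in\mathcal W$.

For fixed $\ell\neq0$ such vectors $e$ span $\mathbb R^n$, and $\varphi$ may be multiplied by any real number. So $\varphi(\ell\cdot v)\,e\in\mathcal W$ for every $e$. On a compact set, every polynomial vector field is a finite sum of these fields. By (W1), $\mathcal W=\mathcal V$.

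Finally, an orientation-preserving embedding of a closed ball is the restriction of the time-one map of a compactly supported time-dependent vector field (Hirsch, 1976, Chapter 8). Freezing that field on short time intervals shows that its time-one map lies in $\mathcal S$. ∎

**Proof of Theorem 3.** We choose $G$ so that (5) has the required cycles or return map, and a non-degenerate unstable equilibrium. These properties persist under small smooth perturbations, so Theorem 2 transfers them to the fitted flow on $V\times\{0\}$. By Corollary 1, the equilibrium obtained is the only critical point. The properties also survive making the weights rational and restoring $\mu$ and $C$ by an affine map of $z$ close to the identity.

By (2) and (3), the linearised equations transverse to $V\times\{0\}$ are
$$\dot w_\perp=-aCw_\perp,\qquad \dot b=-\mathbb E[\sigma'(m)]\,b .\tag{10}$$
They contract uniformly on compact sets. So a hyperbolic attractor in $V\times\{0\}$ is also a hyperbolic attractor of the full fitted flow.

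*Part (a).* Take $G=\varepsilon G_0$, where $G_0$ is an odd polynomial. After one turn, the radius $\rho=(X^2+X'^2)^{1/2}$ becomes
$$\rho+2\pi\varepsilon\,\bar G(\rho)+O(\varepsilon^2),\qquad \bar G(\rho)=\frac1{2\pi}\int_0^{2\pi}G_0(\rho\sin\phi)\sin\phi\,d\phi .$$
This holds in $C^1$ on compact subsets of $(0,\infty)$. The map $G_0\mapsto\bar G$ multiplies each odd monomial by a positive constant. So we can arrange
$$\bar G(\rho)=\rho\prod_{j=1}^{2K-1}(j^2-\rho^2).$$
For small $\varepsilon>0$ there are hyperbolic attracting cycles near $\rho=1,3,\dots,2K-1$. The origin is repelling because $G_0'(0)>0$.

*Part (b).* Put $n=k-1$, and write (5) as
$$\dot{\mathbf X}=M\mathbf X+G(\mathrm{pr}\,\mathbf X)\,e_n .$$
Here $\mathbf X=(X_0,\dots,X_n)$, $M\mathbf X=(X_1,\dots,X_n,-X_0)$, $e_n$ is the last coordinate vector, and $\mathrm{pr}$ deletes $X_0$.

*A reference loop.* Choose a smooth periodic function $P$ of mean zero that equals $e^{-\tau}$ on a neighbourhood of $[0,1]$ and has exactly two critical points per period, both non-degenerate. To obtain one, extend $e^{-\tau}$ by one maximum and one minimum, and adjust the depth of the minimum to make the mean zero.

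The curve $(P,P')$ is immersed, because $P'$ and $P''$ never vanish together. It is injective on a period, because the sign of $P'$ identifies the monotone branch. It avoids the origin, because the maximum of $P$ is positive and the minimum is negative.

Let $X_*$ be a primitive of $P$, and put $\Gamma=(X_*,X_*',\dots,X_*^{(n)})$. Then $\Gamma$ is periodic, and $\mathrm{pr}\,\Gamma$ is an embedded circle in $\mathbb R^n\setminus\{0\}$. Moreover
$$\Gamma'=M\Gamma+(X_*^{(k)}+X_*)\,e_n .$$

*Coordinates near the loop.* Let $H_\tau=\{h\in\mathbb R^k:\ \mathrm{pr}\,h\perp\mathrm{pr}\,\Gamma'(\tau)\}$. This hyperplane is transverse to $\Gamma'(\tau)$. Fix $\varepsilon>0$. If $\mathrm{pr}\,\mathbf X$ lies in a tubular neighbourhood of $\mathrm{pr}\,\Gamma$, its normal coordinates give a representation
$$\mathbf X=\Gamma(\tau)+\varepsilon h,\qquad h\in H_\tau,$$
in which $\tau$ and $\mathrm{pr}\,h$ depend only on $\mathrm{pr}\,\mathbf X$.

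Choose a smooth periodic family of linear surjections $Q(\tau):\mathbb R^k\to\mathbb R^n$ with kernel $\mathbb R\Gamma'(\tau)$. On $[0,1]$ we have $\Gamma'=e^{-\tau}(1,-1,1,\dots)$, and there we take
$$(Qh)_i=h_{i-1}+h_i,\qquad 1\le i\le n .$$
This choice extends around the loop because the normal bundle of $\Gamma$ is orientable. Let $J(\tau)$ be the inverse of $Q(\tau)$ on $H_\tau$, and write $h=J(\tau)v$.

*The choice of $G$.* Let $\chi(\tau,\cdot)$ be a smooth periodic family of functions as in Lemma 2. In each period it is supported in $0<\tau<t_0$, where $t_0<1$. Define
$$\tilde G=\chi(\tau,\,h_1+h_2,\dots,h_{n-1}+h_n)-h_1-h_n,$$
$$G=X_*^{(k)}(\tau)+X_*(\tau)+\varepsilon\tilde G .$$
This $G$ depends only on $\mathrm{pr}\,\mathbf X$. We multiply it by a fixed cutoff that equals $1$ near $\mathrm{pr}\,\Gamma$ and is supported in a tubular neighbourhood avoiding $0$.

Near the origin, (5) is then $X^{(k)}+X=0$. This equilibrium is non-degenerate, and its eigenvalue $e^{i\pi/k}$ has positive real part since $k\ge3$.

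*The return map.* Near the loop, the equation reads
$$(\Gamma'+\varepsilon J'v)\,\frac{\dot\tau-1}{\varepsilon}+J\dot v=MJv-J'v+\tilde G\,e_n .$$
This is a linear system for $\big((\dot\tau-1)/\varepsilon,\ \dot v\big)$. It is invertible at $\varepsilon=0$, so its solution is smooth in $\varepsilon$. As $\varepsilon\to0$ the vector field therefore converges to
$$\dot\tau=1,\qquad\dot v=Q\,(MJv-J'v+\tilde G\,e_n).\tag{11}$$
On $[0,1]$ the matrix $Q$ is constant and $QJ=I$, so $QJ'=0$. There (11) gives $\dot v_i=h_i+h_{i+1}=v_{i+1}$ for $i<n$, and
$$\dot v_n=h_n-h_0+\tilde G=\chi(\tau,v_2,\dots,v_n)-v_1 .$$
Thus $\dot v=Z_{\chi(\tau,\cdot)}(v)$ on $[0,1]$.

When $\chi=0$, equation (11) is linear in $v$. Let $\Lambda$ be its period map, which has positive determinant. For general $\chi$ the period map is
$$\Lambda\,e^{-t_0A}\circ F_\chi,$$
where $F_\chi$ is the time-$t_0$ map of $\dot v=Z_{\chi(\tau,\cdot)}(v)$.

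By Lemma 2, a family $\chi$ that is piecewise constant in $\tau$ makes $F_\chi$ arbitrarily close to $\Lambda^{-1}F$ in $C^r(B)$, with $t_0$ arbitrarily small. Multiplying each piece by a smooth cutoff in $\tau$ changes $F_\chi$ arbitrarily little, and gives a family of the required kind. Fix one whose period map is within $\delta/3$ of $F$.

For small $\varepsilon$, orbits starting at $\tau=0$ with $v\in B$ stay near the loop for one turn, with $\tau$ increasing. Their first-return map to $\tau=0$ is then within $2\delta/3$ of $F$. Since $v$ is an affine coordinate on this section, Theorem 2 completes the proof. ∎

**Proof of Corollary 2.** Proposition 2 covers $k=1$. For $k\ge2$, take a dataset from Theorem 3. A convergent trajectory must converge to the only critical point, which is unstable. By the centre-stable manifold theorem (Shub, 1987), such a trajectory eventually lies in a fixed submanifold of positive codimension. The flow maps are locally bi-Lipschitz, so the corresponding initial conditions form a null set.

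For $k\ge3$, there is an orientation-preserving embedding of a disc into itself with a hyperbolic strange attractor (Plykin, 1974). Let $F$ be its product with a linear contraction of $\mathbb R^{k-3}$. Hyperbolic attractors persist under $C^1$-small perturbations (Shub, 1987). So the return map of Theorem 3(b) has one, and by (10) its suspension is a hyperbolic attractor of the fitted flow.

For finite $\nu$, the second equation of (1) is
$$\dot\omega=-\nu\,\mathcal G(\theta)\,(\omega-\omega^*(\theta)),$$
where $\mathcal G$ is the Gram matrix of $(p,y,1)$ and $\omega^*$ gives the fitted module. On $w\ne0$ both are smooth and $\mathcal G\succ0$. Fenichel's theorem (1979) then gives, over any compact domain in $w\neq0$ and for all large $\nu$, a locally invariant and exponentially attracting graph $\omega=\omega_\nu(\theta)$, with $\omega_\nu\to\omega^*$ in $C^1$.

The vector field on this graph converges in $C^1$ to the fitted one. So the hyperbolic attractors and the instability persist. The equilibrium of (1) is unique, and the null-set argument applies again. ∎

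### Slow modules

**Proof of Proposition 3.** For symmetric data, $(b,\gamma)\mapsto(-b,-\gamma)$ is a symmetry of (1). The unique equilibrium therefore has $b=\gamma=0$, and its linearisation splits into a $(b,\gamma)$ block and a $(w,\alpha,\beta)$ block. At the equilibrium $\alpha=a>0$ and $R=0$.

The first block is
$$\begin{pmatrix}-\alpha&-1\\-\nu\,(\alpha-\mathbb E\sigma'(m))&-\nu\end{pmatrix}.$$
It has negative trace and determinant $\nu\,\mathbb E\sigma'(m)>0$, so it is stable.

For the second block, put $\Sigma=\mathbb E[zz^\top]$. On $b=\gamma=0$,
$$\dot w=-\alpha\Sigma w-\beta\mu,\qquad(\dot\alpha,\dot\beta)=-\nu\,\mathbb E\big[(\alpha m+\beta+\sigma(-m))\,(m,1)\big].$$
As $\nu\to0$, $d$ eigenvalues of this block converge to those of $-\alpha\Sigma$, which are negative. The other two, divided by $\nu$, converge to the eigenvalues of the Schur complement. That is the Jacobian of the reduced system obtained by solving $\dot w=0$.

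The solution is $w=s\,\Sigma^{-1}\mu$ with $s=-\beta/\alpha$. Put $f=z\cdot\Sigma^{-1}\mu$. Then $m=sf$ and $\mathbb Ef=\mathbb Ef^2=\kappa/(1+\kappa)$. The reduced system is
$$\dot\alpha=-\mathbb E\psi(sf),\qquad\dot\beta=-\frac{\beta}{1+\kappa}-\mathbb E\sigma(-sf).$$
At the equilibrium $\beta<0$, so $s>0$. By (6) and $R=0$, the Jacobian is
$$-\begin{pmatrix}sA_1&A_1\\ sA_2&A_2+\frac1{1+\kappa}\end{pmatrix},\qquad A_1=\frac{\mathbb E[m^2\sigma'(m)]}{s\alpha},\quad A_2=\frac{\mathbb E[m\,\sigma'(m)]}{s\alpha}.$$
Its determinant is $sA_1/(1+\kappa)>0$. Using $R=0$ once more,
$$\mathbb E[m\,\sigma'(m)]=\mathbb E\big[m\,\sigma(-m)\big(\sigma(m)-\tfrac12\big)\big]>0 .$$
So $A_2>0$ and the trace is negative. Hence all eigenvalues of the linearisation have negative real part for small $\nu$. ∎

## C Technical details

This section is a heuristic comparison. It is not a proof, and nothing above depends on it.

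For 1000 linearly separable Gaussian points in dimension 100, Czarnecki et al. (2017, Table 2) report that a linear SG raises the final log loss by $0.08554$. If their runs ended near a critical point, Corollary 1 predicts that this is the log loss of the best rescaling of the least-squares fit.

Let $t$ be the standard normal coordinate that determines the label. A leave-one-out approximation with leverage $0.1$ gives the least-squares output on a training point as
$$0.9\Big(\sqrt{2/\pi}\;t+\sqrt{(1-2/\pi)/9}\;t'\Big)+0.1\operatorname{sign}t,$$
where $t'$ is an independent standard normal. A rough evaluation puts the log loss of its best rescaling at about $0.09$, which is consistent with the reported value.
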